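# Minimax Device Scheduling for Split Federated Fine-Tuning With Personal Linear Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated fine-tuning, an edge server trains one low-rank adapter for many devices, each of which keeps its own task head. Scheduling policies for such systems are commonly derived from convergence upper bounds, which do not say what the best policy could achieve. We determine this limit up to constant factors in a distribution-free model. The $K$ devices hold independent binary tasks from a common population, the heads are linear in $p\ge2$ features, the adapter is chosen among $2^q$ values, and uploads obey an arbitrary separable convex cost constraint. Let $M_{(k)}$ be the $k$-th largest number of examples uploaded by a device, and let $\Gamma^\star$ be the smallest feasible value of $\max_{k\ge q}(q/k)\min\{1,p/M_{(k)}\}$. In the worst case over encoders and populations, the optimal excess error of the adapter has order $\Gamma^\star$ for clean labels when $K\le q2^p$. It has order $\sqrt{\Gamma^\star}$ for noisy labels when $K/q$ is at most a fixed power of $p$. The lower bounds cover schedulers that react to all uploaded data, while the upper bounds use a schedule fixed in advance. For frequency-division uplinks with fixed transmit power and regular fading, a static bandwidth allocation is therefore within a constant factor of every policy in this model, including policies that know the future channels. The results are statistical: the learning rules use the uploaded labels and exhaustive search.

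## I. Introduction

Pre-trained foundation models are adapted to new tasks by fine-tuning, and low-rank adaptation (LoRA) [2] keeps the number of trained parameters small. The frozen model is still too large for most edge devices. Wang, Zhou, Shi and Letaief [1] therefore proposed a split framework for federated fine-tuning (FedFT). The server holds the encoder and a shared adapter intended for general use. Each device holds a head for its own task. An example contributes to training only after it has crossed the wireless link, so the scheduler decides what the adapter can learn.

The usual approach to wireless scheduling is to bound the training loss and optimize the bound, using latency [3] or the importance of local updates [4]. The authors in [1] followed this approach under smoothness and Polyak–Łojasiewicz assumptions. Their online policy favors many scheduled devices under an average delay constraint. Later work added pruning and token selection [5], [6]. However, an upper bound cannot show whether another scheduler or learning rule would do much better.

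Learning a shared representation has also been studied as meta-learning [7]. For halfspace heads and clean labels, the authors in [8] showed that about $p$ examples per task suffice, with a number of tasks exponential in $p$. They also gave upper bounds for noisy labels. The authors in [9] characterized empirical risk minimization with clean labels when the number of tasks or the number of examples per task tends to infinity. Both works give every task the same number of examples. Sharp rates are known for estimating a shared subspace in linear regression [10], [11]. For unequal sample sizes, [12] gives generalization upper bounds, and [13] studies data allocation for a particular gradient-based method. To our knowledge, no published result gives the distribution-free minimax error of a general allocation, or of schedulers that react to the data.

In this paper, we characterize the best adapter error that a network can deliver. Three difficulties arise. Firstly, a head can overfit a small upload and conceal a poor adapter. Secondly, wireless costs differ widely between devices, so unequal allocations must be treated. Thirdly, a scheduler can inspect early uploads and redirect resources toward promising devices. Our contributions, for binary tasks, linear heads and a finite adapter class, are as follows.

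- We give an explicit index $\Gamma$ of an allocation. Under any separable convex cost constraint, the minimax error has order $\Gamma^\star$ for clean labels if $K\le q2^p$. It has order $\sqrt{\Gamma^\star}$ for noisy labels if $K\le qp^\nu$ for a fixed $\nu$. No logarithmic factor is lost, and every fixed allocation is a special case.
- We prove the lower bounds against all schedulers that react to uploaded data, already for one linear layer with a rank-one adapter. The proof converts the network's costs into a hard population, whose informative devices cannot be recognized until their uploads have been paid for.
- We give a static threshold policy that attains both rates over regularly fading channels with fixed transmit power. In a planar cell with path-loss exponent $\alpha>2$, the two errors decay with the airtime $T$ as $T^{-2/\alpha}$ and $T^{-1/\alpha}$, until all devices are reached.

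Several ingredients are borrowed. Geometric tiers appear in Levin's work investment strategy [14] and in multilevel Monte Carlo [15], which was combined with extrapolation in [16]. We use the smoothing method of [17] and the leave-one-out argument of [19]. The link between noisy parities and halfspaces appears in [20], [21]. The difficulty of testing whether a halfspace fits a single task is studied in [22], [23]. The new steps are the bounded-variation estimate in Lemma 3, the task families in Lemma 4, and their combination with the costs through Lemma 2.

Section II describes the system, and Section III states the main theorem. Section IV develops the policy and the learning rules. Section V evaluates three cases, and Section VI concludes. Proofs are in the Appendix. The letters $c,C$ denote positive absolute constants unless a subscript indicates a dependence.

## II. System Model

### A. Learning Model

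A frozen encoder with adapter $\theta\in\Theta$ maps an input $x$ to features $\phi_\theta(x)\in\mathbb R^p$. Its architecture is arbitrary. A task is a distribution $P$ of examples $(x,y)$ with $y\in\{\pm1\}$. The error of the best linear head on this task is

$$V(P,\theta)=\inf_{w\in\mathbb R^p}P\big(y\langle w,\phi_\theta(x)\rangle\le0\big).$$

A population $Q$ is a distribution over tasks. We write $R(\theta)=\mathbb E_{P\sim Q}V(P,\theta)$ and measure a learned adapter $\hat\theta$ by the *adapter gap*

$$R(\hat\theta)-\min_{\theta\in\Theta}R(\theta).\tag{1}$$

This is the excess test error on a new device that no training of its head can remove. The population is *clean* if there is one adapter under which almost every task has a zero-error head. In the *noisy* case the population is arbitrary.

Training consists of the following steps.

- *Device scheduling:* The server selects a device, using all earlier uploads and its own randomness.
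- *Upload:* The selected device supplies its next labeled example.
- *Adapter selection:* After finitely many repetitions, the server outputs $\hat\theta\in\Theta$ by an arbitrary rule.

Let $M_k$ be the number of examples supplied by device $k$. We call $M=(M_1,\dots,M_K)$ the allocation.

In the protocol of [1], embeddings, features, head updates and gradients are all computed from the examples sent through the encoder. The model therefore includes that protocol and schedulers driven by its gradients. It does not include devices that screen their local data before uploading.

### B. Signal Model

We use the frequency division multiple access (FDMA) rate of [1], in which the transmit power is fixed:

$$r(b,g)=b\log_2\Big(1+\frac{g}{b\sigma^2}\Big).$$

Here $b$ is the bandwidth, $g$ is the channel power gain, and $\sigma^2$ is the noise spectral density. An average delay constraint over a given number of rounds limits the total airtime, which we denote by $T$.

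At physical time $t\in[0,T]$, device $k$ has gain $g_k(t)$ and bandwidth $B_k(t)$, with $\sum_kB_k(t)\le B$. The gains do not depend on the tasks or data. An example becomes available once $\mu$ bits have been sent, and its quantization error is ignored. Thus

$$\mu M_k\le\int_0^Tr\big(B_k(t),g_k(t)\big)\,dt.\tag{2}$$

## III. Problem Formulation

### A. Assumptions and Minimax Results

**Assumption 1.** $p\ge2$ and $|\Theta|\le2^q$ for an integer $q\ge1$. For example, $q$ can be the number of bits in the stored adapter.

**Assumption 2.** The tasks $P_1,\dots,P_K$ are independent draws from $Q$. Given the tasks, all examples are independent, and those of device $k$ have law $P_k$.

**Assumption 3.** The allocation must almost surely be *feasible*, meaning that

$$\sum_{k=1}^Kb_k(M_k)\le B.\tag{3}$$

Here $0<B<\infty$, and each known cost $b_k:[0,\infty)\to[0,\infty]$ is convex with $b_k(0)=0$.

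Infinite costs express limits on local datasets or link capacities. Section IV-C reduces the signal model to (3).

Define the minimax gap

$$\mathcal E_{\rm noisy}=\sup_{\{\phi_\theta\}}\ \inf_{\text{scheduler, rule}}\ \sup_Q\ \mathbb E\Big[R(\hat\theta)-\min_\theta R(\theta)\Big].$$

Define $\mathcal E_{\rm clean}$ in the same way with $Q$ restricted to clean populations.

Sort an allocation as $M_{(1)}\ge M_{(2)}\ge\cdots$, with $M_{(k)}=0$ for $k>K$. Its *index* and the optimal index are

$$\Gamma(M)=\max_{k\ge q}\ \frac qk\min\Big\{1,\frac p{M_{(k)}}\Big\},\qquad\Gamma^\star=\inf_{M\text{ feasible}}\Gamma(M),\tag{4}$$

where $p/0=\infty$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $K\le q2^p$, then* $\ c\,\Gamma^\star\le\mathcal E_{\rm clean}\le C\,\Gamma^\star$.

*(b) If $K\le qp^\nu$ for a positive integer $\nu$, then* $\ c_\nu\sqrt{\Gamma^\star}\le\mathcal E_{\rm noisy}\le C_\nu\sqrt{\Gamma^\star}$.

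*One allocation, chosen before any data are seen, attains both upper bounds for every encoder. The lower bounds hold for one linear layer with a rank-one adapter.*

*Proof.* See Appendix F. ∎

Theorem 1 has the following consequences.

- **The value of every fixed allocation.** Let $b_k$ be zero on $[0,M_k]$ and infinite beyond it. Then $\Gamma^\star=\Gamma(M)$, so the theorem gives the minimax gap of the allocation $M$.
- **Breadth and depth are both necessary.** To obtain $\Gamma(M)\le\gamma<1$, the device of rank $k$ must upload at least $pq/(\gamma k)$ examples, for every $q\le k<q/\gamma$. A surplus at one rank does not compensate for a deficit at another.
- **Limited worst-case value of data-aware scheduling.** In the stated ranges of $K$, reacting to uploaded examples, losses or gradients improves the minimax gap by at most a constant factor.
- **The devices' own tasks.** The objective in [1] averages over the $K$ devices. Replacing $R(\theta)$ by $K^{-1}\sum_kV(P_k,\theta)$ changes the expected gap by at most $C\sqrt{q/K}$, by Hoeffding's inequality and a union bound. Part (b) therefore holds for this average too, provided $K\Gamma^\star/q$ exceeds a constant depending on $\nu$.

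The scheduling problem thus reduces to the deterministic problem

$$\textbf{P1}\qquad\min_M\ \Gamma(M)\quad\text{subject to (3)}.$$

## IV. Proposed Method

### A. Problem Decomposition via Tiers

Put $m_l=4^lp$ and $N_l(M)=|\{k:M_k\ge m_l\}|$. The *depth* of $M$ is the largest integer $L\ge0$ such that

$$N_l(M)\ge4^{L-l}q,\qquad l=1,\dots,L.\tag{5}$$

**Lemma 1.** *If $M$ has depth $L$, then $4^{-L-1}<\Gamma(M)\le4^{1-L}$.*

*Proof.* See Appendix A. ∎

We price each requirement in (5) separately. Let $\beta_l(L)$ be the sum of the $4^{L-l}q$ smallest values among $b_1(m_l),\dots,b_K(m_l)$. Set it to infinity if there are too few devices.

> **Algorithm 1: Tiered scheduling**
> 1. Find the largest $L_0\ge0$ with $\sum_{l=1}^{L_0}\beta_l(L_0)\le B$.
> 2. For $l=1,\dots,L_0$, let $S_l$ contain the $4^{L_0-l}q$ devices with the smallest $b_k(m_l)$.
> 3. Set $M_k^\circ=\max\{m_l:k\in S_l\}$, or zero if device $k$ is in no $S_l$.

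The allocation $M^\circ$ is feasible and has depth at least $L_0$. The next lemma limits what any other feasible allocation can achieve.

**Lemma 2.** *Let $L=L_0+1$ and $k_l=4^{L-l}q$. There is a probability vector $(\pi_1,\dots,\pi_L)$ such that every feasible $M$ satisfies*

$$\sum_{l=1}^L\pi_l\frac{N_l(M)}{k_l}\le3.\tag{6}$$

*Consequently,* $4^{-L_0-2}\le\Gamma^\star\le\Gamma(M^\circ)\le4^{1-L_0}$.

*Proof.* See Appendix A. ∎

In particular, Algorithm 1 solves **P1** within a factor of 64.

### B. Adapter Selection

Fix an allocation $M$ in advance. For clean labels, the server outputs any adapter under which each device's uploaded examples are classified correctly by some head. This minimizes the joint empirical error.

For noisy labels, we correct for the overfitting of the heads. Let $\hat V_{l,k}(\theta)$ be the smallest empirical error of a head on the first $m_l$ examples of device $k$. Define

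$$U_{0,k}=0,\qquad U_{l,k}=2\hat V_{l,k}-\hat V_{l-1,k}\quad(l\ge1).$$

Let $L$ be the depth of $M$, and put $k_l=4^{L-l}q$ for $l\le L$ and $k_{L+1}=0$. Let $I_l$ contain the devices of ranks $k_{l+1}+1,\dots,k_l$. The server minimizes

$$\hat R(\theta)=\sum_{l=1}^L\frac1{|I_l|}\sum_{k\in I_l}\big(U_{l,k}(\theta)-U_{l-1,k}(\theta)\big).\tag{7}$$

The combination $U_{l,k}$ cancels a bias exactly proportional to $m_l^{-1/2}$. A general task has no such expansion. However, the coefficient of $m_l^{-1/2}$ has bounded total variation across all scales.

**Lemma 3.** *For every task $P$ and adapter $\theta$, the numbers $a_l=\sqrt{m_l}\,\big(V(P,\theta)-\mathbb E[\hat V_{l,k}(\theta)\mid P_k=P]\big)$ satisfy*

$$\sum_{l\ge1}|a_l-a_{l-1}|\le C\sqrt p.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and fix an allocation $M$ of depth $L$.*

*(a) For a clean population, the first rule has expected gap at most $20\,\Gamma(M)$.*

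*(b) For any population, a minimizer of (7) has expected gap at most $C\big(1+\sqrt{L/p}\big)\sqrt{\Gamma(M)}$.*

*Proof.* See Appendices C and D. ∎

### C. Bandwidth Allocation

**Assumption 4.** There are known numbers $\bar g_k>0$ such that the time average of $g_k(t)$ is at most $\bar g_k$, and $g_k(t)\ge\bar g_k/4$ during at least half of $[0,T]$.

For Rayleigh fading, take $\bar g_k$ to be twice the mean gain. Since $e^{-1/2}>1/2$, the assumption holds with probability tending to one as the number of independent fading blocks grows.

Define the bandwidth cost

$$b_k(x)=\inf\{b\ge0:T\,r(b,\bar g_k)\ge\mu x\},\tag{8}$$

with $\inf\varnothing=\infty$. It is convex because $r(\cdot,g)$ is increasing and concave. The *static policy* runs Algorithm 1 with these costs and gives device $k$ the bandwidth $b_k(M_k^\circ)$ throughout training. Each $S_l$ consists of the devices with the largest $\bar g_k$, so the policy has nested thresholds.

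**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and compute $\Gamma^\star$ from (8). In the respective ranges of $K$, both parts of Theorem 1 hold for policies constrained by (2). The lower bounds allow a policy to know all channel trajectories in advance and to react to the uploaded data. The static policy attains the upper bounds.*

*Proof.* See Appendix G. ∎

## V. Case Studies

We evaluate the index in three cases. Within the ranges of Theorem 1, each expression is the order of the clean minimax gap, and its square root is the order of the noisy one.

### A. Equal Shares

If $N$ devices upload $m$ examples each, then (4) gives

$$\Gamma\asymp\min\Big\{1,\ \frac pm+\frac qN\Big\}.$$

Once $N$ exceeds $qm/p$, further devices improve the gap by at most a constant factor.

### B. A Total Upload Budget

Let $b_k(x)=x$ and $B=n$. A value $L\ge1$ passes the test in Algorithm 1 exactly when $L4^Lpq\le n$ and $4^{L-1}q\le K$. Hence

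$$\Gamma^\star\asymp\min\Big\{1,\ \frac qK+\frac{pq}n\log\Big(2+\frac n{pq}\Big)\Big\}.$$

The logarithm is necessary even for data-aware schedulers. Equal shares with the same total have index at least $c\min\{1,\sqrt{pq/n}\}$. The number of uploaded mini-batches therefore does not determine the quality of the adapter.

### C. A Cell With Path Loss

At constant density in the plane, the $k$-th nearest device is at a distance proportional to $\sqrt k$. We model this by $\bar g_k=gk^{-\alpha/2}$.

**Corollary 1.** *For these gains, $\alpha>2$, and the costs (8),*

$$\Gamma^\star\asymp\min\Big\{1,\ \frac qK+q\Big(\frac{\mu p\sigma^2}{gT}\Big)^{2/\alpha}\Big\},$$

*with constants depending only on $\alpha$ and $g/(B\sigma^2)$.*

*Proof.* See Appendix G. ∎

The path-loss exponent thus sets the exponent of the learning curve. For the value $\alpha=3.5$ used in [1], the gaps decay as $T^{-4/7}$ and $T^{-2/7}$ until the term $q/K$ dominates.

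## VI. Conclusion

We characterized the minimax adapter gap of split FedFT with binary tasks, personal linear heads and a finite adapter class. Under separable convex costs and the stated bounds on $K$, one index determines the gap up to constants, and a static policy attains it.

These are worst-case results. They give a small gap only when $K$ is much larger than $q$, and data-aware scheduling may help more on particular populations. We do not provide an efficient or label-private implementation of the learning rules. The minimax gap beyond the stated ranges of $K$ is not determined here.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose $\Gamma(M)\le4^{-L'}$. Taking $k=4^{L'-l}q$ in (4) gives $M_{(k)}\ge m_l$ for $1\le l\le L'$. So the depth is at least $L'$, which proves the left inequality.

The right inequality is trivial for $L=0$. Let $L\ge1$ and $k\ge q$. If $k>4^{L-1}q$, then $q/k<4^{1-L}$. Otherwise, $4^{L-l-1}q<k\le4^{L-l}q$ for some $1\le l\le L$. Then $M_{(k)}\ge m_l$, and the term in (4) is at most $4^{l+1-L}4^{-l}=4^{1-L}$. ∎

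*Lemma 2.* Write $\beta_l=\beta_l(L)$. By the choice of $L_0$, we have $\sum_l\beta_l>B$. If some $\beta_l$ is infinite, every feasible allocation has $N_l<k_l$, and we put all the mass of $\pi$ on that $l$.

Otherwise, set $\pi_l=\beta_l/\sum_j\beta_j$. Convexity gives $b_k(m_{l-1})\le b_k(m_l)/4$, so

$$\sum_{l:\,m_l\le M_k}b_k(m_l)\le\tfrac43\,b_k(M_k).$$

The devices counted by $N_l$ contain $\lfloor N_l/k_l\rfloor$ disjoint groups of size $k_l$. In each group the costs $b_k(m_l)$ add up to at least $\beta_l$. Summing over devices gives $\sum_l\lfloor N_l/k_l\rfloor\beta_l\le4B/3$. The left side of (6) is therefore at most $1+4/3$.

An allocation of depth at least $L+1$ has $N_l\ge4k_l$ for all $l\le L$, contrary to (6). Every feasible allocation thus has depth at most $L_0+1$, and Lemma 1 gives the last assertion. ∎

### B. Proof of Lemma 3

Let $\mathcal F$ be the class of functions $\mathbf 1\{y\langle w,\phi_\theta(x)\rangle\le0\}$, $w\in\mathbb R^p$. Its VC dimension is at most $p$. Write $P_n$ for the empirical measure of $n$ examples and $Z_n(f)=\sqrt n(Pf-P_nf)$.

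We use two standard facts for $0<\epsilon\le1$. By Haussler's bound [18], $\mathcal F$ has a $\sqrt\epsilon$-net in $L^2(P)$ whose size $J$ satisfies $\log J\le Cp\log(e/\epsilon)$. By the maximal inequality for VC-type classes [17, Corollary 5.1],

$$\mathbb E\sup_{P(f-f')^2\le\epsilon}|Z_n(f)-Z_n(f')|\le C\Big(\sqrt{\epsilon p\log(e/\epsilon)}+\frac{p\log(e/\epsilon)}{\sqrt n}\Big).\tag{9}$$

Fix $l\ge0$, and put $m=m_l$, $\epsilon=p/m=4^{-l}$ and $V=V(P,\theta)$. Define

$$G_n=\mathbb E\sup_{f\in\mathcal F}\big[Z_n(f)-\sqrt m\,(Pf-V)\big].$$

Then $a_l=G_m$. Also $a_{l+1}\le G_{4m}$, since $a_{l+1}$ is obtained from $G_{4m}$ by doubling a nonnegative penalty. We now compare $G_{4m}$ with $G_m$.

Assign each $f$ to a net point $f_j$ within distance $\sqrt\epsilon$, and discard empty cells. Let $D_j$ be the infimum of $\sqrt m(Pf-V)$ over cell $j$. By (9), for $n\in\{m,4m\}$,

$$\Big|G_n-\mathbb E\max_j\big[Z_n(f_j)-D_j\big]\Big|\le C(l+1)\sqrt{p\epsilon}.$$

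The function $H(z)=\kappa^{-1}\log\sum_je^{\kappa(z_j-D_j)}$ differs from $\max_j(z_j-D_j)$ by at most $(\log J)/\kappa$. Its third derivative in a direction $h$ equals $\kappa^2$ times a third central moment of the coordinates of $h$. Its absolute value is thus at most $8\kappa^2\|h\|_\infty^3$.

The vector $(Z_m(f_j))_j$ equals $m^{-1/2}\sum_{i\le m}X_i$, with independent centered vectors satisfying $\|X_i\|_\infty\le1$. The vector $(Z_{4m}(f_j))_j$ has the form $m^{-1/2}\sum_{i\le m}X_i'$, where $X_i'$ is half the sum of four independent copies of $X_i$. The vectors $X_i$ and $X_i'$ have equal means and covariances, and $\|X_i'\|_\infty\le2$. Replacing the summands one at a time and applying Taylor's theorem changes $\mathbb EH$ by at most $C\kappa^2/\sqrt m$ in total.

Choosing $\kappa=\sqrt p\,\epsilon^{-1/6}$ gives

$$a_{l+1}-a_l\le C\sqrt p\,(l+1)4^{-l/6}.$$

The positive increments of $(a_l)$ therefore sum to at most $C\sqrt p$. Moreover, $a_0\le\sqrt p$, and $a_l\ge0$ because the expected minimum empirical error is at most $V$. The negative increments are then also bounded in total by $C\sqrt p$. ∎

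### C. Proof of Theorem 2(a)

Fix $\theta$. Call a sample $S$ separable if the constraints $y_i\langle w,\phi_\theta(x_i)\rangle\ge1$ have a solution, and let $w(S)$ be the solution of least norm. In a sample of size $m+1$, call example $i$ *critical* if $S\setminus\{i\}$ is separable and $w(S\setminus\{i\})$ errs on it.

At most $p+1$ examples are critical. If $S$ is separable, the optimality conditions and Carathéodory's theorem give a subset of at most $p$ examples with the same least-norm solution. No example outside this subset is critical. If $S$ is not separable, Helly's theorem gives a nonseparable subset of size at most $p+1$, and every critical example belongs to it.

By exchangeability,

$$\Pr(m\text{ examples from }P\text{ are separable})\cdot V(P,\theta)\le\frac{p+1}{m+1}\le\frac{2p}m.$$

So device $k$ rules out $\theta$ with probability at least $1/2$ whenever $M_kV(P_k,\theta)\ge4p$.

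Put $n(v)=|\{k:M_kv\ge4p\}|$ and $\Psi(\theta)=\mathbb E_{P\sim Q}\,n(V(P,\theta))$. By independence, $\theta$ survives all devices with probability at most $e^{-\Psi(\theta)/2}$. Some adapter survives because the population is clean. A union bound gives $\Pr(\Psi(\hat\theta)>2q+2u)\le e^{-u}$ for $u\ge0$. Hence $\mathbb E\Psi(\hat\theta)\le2q+2\le4q$.

For $v\in[0,1]$, take $k=\max\{q,n(v)+1\}\le q+n(v)$. Then $M_{(k)}v<4p$, so

$$v\le4\min\{1,p/M_{(k)}\}\le4\Gamma(M)\big(1+n(v)/q\big).$$

Averaging gives $R(\theta)\le4\Gamma(M)(1+\Psi(\theta)/q)$, and therefore $\mathbb ER(\hat\theta)\le20\,\Gamma(M)$. ∎

### D. Proof of Theorem 2(b)

The claim is trivial for $L=0$. Otherwise, fix $\theta$ and put $\Delta_l=(a_l-a_{l-1})/\sqrt p$, which depends on the task. Since $\sqrt{m_l}=2\sqrt{m_{l-1}}$,

$$\mathbb E[U_{l,k}\mid P_k=P]=V(P,\theta)-2^{1-l}\Delta_l,\qquad l\ge1.$$

The expectation of (7) telescopes, so Lemma 3 gives $|\mathbb E\hat R-R|\le C2^{-L}$.

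Let $Y_l(P)=\mathbb E[U_{l,k}-U_{l-1,k}\mid P_k=P]$. Then $Y_1=V-\Delta_1$, and $Y_l=2^{2-l}\Delta_{l-1}-2^{1-l}\Delta_l$ for $l\ge2$. By Lemma 3, every task satisfies

$$\sum_{l\ge1}4^lY_l(P)^2\le C.\tag{10}$$

Write $\hat R-\mathbb E\hat R=A+A'$, where

$$A=\sum_l\frac1{|I_l|}\sum_{k\in I_l}\big(Y_l(P_k)-\mathbb EY_l\big).$$

The tiers are disjoint, so the summands of $A$ are independent. Also $|I_l|\ge\frac34\,4^{L-l}q$. By (10), the total variance is at most $C4^{-L}/q$, and each summand has absolute value at most $C2^{-L}/q$. Bernstein's inequality and a union bound over $\Theta$ give $\mathbb E\max_\theta|A|\le C2^{-L}$.

Given the tasks, $A'$ is a centered function of independent examples. Changing one of the $m_l|I_l|$ examples used in tier $l$ changes it by at most $C/(m_l|I_l|)$. The squares of these bounds sum to at most

$$\sum_l\frac C{m_l|I_l|}\le\frac{CL4^{-L}}{pq}.$$

McDiarmid's inequality and a union bound give $\mathbb E\max_\theta|A'|\le C2^{-L}\sqrt{L/p}$.

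Finally, the gap is at most $2\max_\theta|\hat R-R|$, and $2^{-L}<2\sqrt{\Gamma(M)}$ by Lemma 1. ∎

### E. Hard Task Families

A *family* is a probability law over distributions of $(u,v_+,v_-,y)\in\mathbb R^{p-1}\times\mathbb R^2\times\{\pm1\}$. Its *stream* is obtained by drawing one distribution and then sampling from it independently. For a sign $s$, let $\mathcal V_s(F)$ be the mean, over the family $F$, of the best linear-head error on the features $(u,v_s)$.

**Lemma 4.** *For every $L\ge1$, there are families $F_0$ and $F_{l,s}$, for $1\le l\le L$ and $s=\pm$, with the following properties.*

1. *$\mathcal V_+(F_0)=\mathcal V_-(F_0)$, and $\mathcal V_{-s}(F_{l,s})-\mathcal V_s(F_{l,s})=e_l$ for both signs $s$.*
2. *The laws of the first $m_l$ examples in the streams of $F_{l,s}$ and $F_0$ are within total variation distance $\eta$.*

*The families can be chosen in either of two ways.*

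*(a) $\eta=2\cdot16^{-p}$ and $e_l=4^{-l}/128$. For each $s$, every member of $F_0$ and $F_{l,s}$ has a zero-error head on $(u,v_s)$.*

*(b) For a given positive integer $\nu$, $\eta=p^{-\nu-1}/(2\nu+4)$ and $e_l\ge c_\nu2^{-l}$.*

*Proof of (a).* Fix a small $\tau>0$. A member of $F_0$ is specified by independent standard Gaussian vectors $w_+,w_-\in\mathbb R^{p-1}$.

To generate an example, draw a region $i\in\{0,\dots,L\}$. Region $i\ge1$ has probability $4^{-i}/64$, and region 0 has the remaining probability. Independently draw a uniform label $y$ and standard Gaussians $u\in\mathbb R^{p-1}$ and $G_+,G_-\in\mathbb R$. Set

$$\xi_\pm=y|G_\pm|,\qquad v_\pm=\langle w_\pm,u\rangle+\tau^i\xi_\pm.$$

The family $F_{l,s}$ is the same, except that $\xi_{-s}=G_{-s}$ in region $l$.

The head $(-w_\pm,1)$ on $(u,v_\pm)$ has score $\tau^i\xi_\pm$. It errs only where $\xi_\pm$ has been modified. In that region the label is independent of $(u,v_{-s})$, so every head on those features errs with conditional probability at least $1/2$. The displayed head attains $1/2$. This proves property 1 and the zero-error assertion.

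For property 2, let $E$ index those of the first $m_l$ examples whose region is at least $l$. These regions have total probability at most $4^{-l}/48$. Hence

$$\Pr(|E|\ge p)\le\binom{m_l}p\Big(\frac{4^{-l}}{48}\Big)^p\le(e/48)^p\le16^{-p}.$$

Condition on all regions $i_j$, vectors $u_j$ and labels $y_j$, on $w_s$ and all $G_{s,j}$, and on $G_{-s,j}$ for $j\in E$. These variables have the same law under both families. The remaining randomness is

$$W=\big(w_{-s},\,(\xi_{-s,j})_{j\notin E}\big).$$

Its conditional density is the same under both families and does not depend on $\tau$.

For a given $W$, the observations under $F_{l,s}$ differ from those under $F_0$ only in the coordinates $v_{-s,j}$ with $j\in E$. The differences are fixed numbers $d_j=O(\tau^l)$. If $|E|\le p-1$, the vectors $u_j$ with $j\in E$ are almost surely linearly independent. There is then a vector $h=O(\tau^l)$ with $\langle h,u_j\rangle=d_j$ for all $j\in E$.

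The observation map of $F_{l,s}$ at $W$ equals that of $F_0$ at

$$W+\Big(h,\ \big(-\tau^{-i_j}\langle h,u_j\rangle\big)_{j\notin E}\Big).$$

This shift is $O(\tau)$, because $i_j\le l-1$ outside $E$. Translation is continuous in $L^1$, so the conditional total variation distance tends to zero as $\tau\to0$. By bounded convergence, the unconditional distance has upper limit at most $16^{-p}$. One sufficiently small $\tau$ works for all $l$ and $s$.

*Proof of (b).* Put $n=p-1$, $d=4\nu+6$ and $\delta_l^2=c_0n/m_l$, where $c_0\le1/4$ is chosen below.

To generate an input, let $u$ be the sum of $d$ independent uniformly chosen coordinate vectors of $\mathbb R^n$. Independently draw $i$ uniformly from $\{0,\dots,d\}$ and two uniform bits $\zeta_+,\zeta_-$. Set $v_\pm=\zeta_\pm-i-\frac12$.

Under $F_0$, the label is an independent uniform sign. A member of $F_{l,s}$ is specified by a uniform $w\in\{0,1\}^n$, and its label has conditional mean

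$$-\delta_l(-1)^{\,i+\langle w,u\rangle+\zeta_s}.$$

Both best errors under $F_0$ equal $1/2$. Under $F_{l,s}$, averaging over $\zeta_s$ shows that the label is uniform and independent of $(u,v_{-s})$. Thus $\mathcal V_{-s}(F_{l,s})=1/2$.

On $(u,v_s)$, the head $(w,1)$ has score $z-i-\frac12$, where $z=\langle w,u\rangle+\zeta_s\in\{0,\dots,d+1\}$. Since $d$ is even,

$$\sum_{i=0}^d(-1)^i\operatorname{sgn}\big(z-i-\tfrac12\big)=-(-1)^z.$$

This head therefore has error $\frac12-\frac{\delta_l}{2(d+1)}$. The construction is symmetric in $s$, so property 1 holds with $e_l\ge\delta_l/(2d+2)$.

For property 2, take independent copies $w,w'$ and put $\omega=n^{-1}\sum_j(-1)^{w_j+w_j'}$. Under $F_0$, the product of their one-example likelihood ratios has expectation $1+\delta_l^2\omega^d$. The chi-square divergence for $m_l$ examples is thus

$$\mathbb E(1+\delta_l^2\omega^d)^{m_l}-1\le c_0n\,\mathbb E\big[\omega^de^{n\omega^2/4}\big]\le c_0n^{1-d/2}\,\mathbb E\big[G^de^{G^2/4}\big],$$

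where $G$ is standard Gaussian. The first inequality uses $e^a-1\le ae^a$ and $\omega^d\le\omega^2$. The second holds because the even moments of the normalized sum of signs $\sqrt n\,\omega$ are at most those of $G$.

Since $n\ge p/2$, the total variation distance is at most $C_\nu\sqrt{c_0}\,p^{-\nu-1}$. A sufficiently small $c_0$, depending only on $\nu$, proves the claim. ∎

### F. Proof of Theorem 1

The upper bounds follow from Theorem 2 applied to $M^\circ$ and from Lemma 2. For part (b), any allocation has depth at most $1+\nu\log_4p$, so the extra factor in Theorem 2(b) is at most $C_\nu$.

For the lower bounds, take $L$, $k_l$ and $\pi_l$ from Lemma 2, and the corresponding families from Lemma 4. If $L_0\ge1$, then $4^{L_0-1}q\le K$. Hence $L\le2+p/2$ in case (a), and $L\le(\nu+2)p$ in case (b). In both cases,

$$2L\eta K\le q.\tag{11}$$

**The encoder.** Write the input as $x=(u,x_0,z)\in\mathbb R^{p-1}\times\mathbb R\times\mathbb R^q$. For $\theta\in\{\pm1\}^q$, set

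$$\phi_\theta(x)=\big(u,\ x_0+\langle\theta,z\rangle\big).$$

This is the frozen matrix $[I_p\ \ 0]$ plus a rank-one matrix. To embed an example of a family with *type* $j\in\{1,\dots,q\}$, set $x_0=(v_++v_-)/2$ and $z_j=(v_+-v_-)/2$, with all other entries of $z$ equal to zero. Its features are then $(u,v_{\theta_j})$.

**The populations.** Define

$$(\lambda_l,\rho_l^2)=\Big(\frac{\pi_lq}{16k_l},\,1\Big)\ \text{ in case (a)},\qquad(\lambda_l,\rho_l^2)=\Big(\frac{\pi_l}2,\,\frac q{8k_l}\Big)\ \text{ in case (b)},$$

with $\rho_l>0$. In both cases, $\sum_l\lambda_l\le1/2$, $\rho_l\le1$ and $\lambda_l\rho_l^2=\pi_lq/(16k_l)$.

A task from $Q_\theta$ has a uniform type $j$. Independently, it has level $l\ge1$ with probability $\lambda_l$, and level 0 otherwise. At level 0 it is drawn from $F_0$. At level $l\ge1$ it is drawn from $F_{l,s}$, where $s=\theta_j$ with probability $(1+\rho_l)/2$. In case (a) this population is clean.

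By property 1 of Lemma 4, $\theta$ is optimal for $Q_\theta$, and the gap of $\hat\theta$ equals

$$\frac{|\{j:\hat\theta_j\ne\theta_j\}|}q\ \sum_{l=1}^L\lambda_l\rho_le_l.\tag{12}$$

Draw $\theta$ uniformly, and fix any feasible scheduler and learning rule.

**A better-informed observer.** For each device, independently generate one stream from each of the $2L+1$ families. Couple these streams so that the stream of $F_{l,s}$ agrees with that of $F_0$ on its first $m_l$ examples, except with probability $\eta$. This is possible by taking maximal couplings that are conditionally independent given the stream of $F_0$.

All streams are independent of $\theta$ and of the types, levels and signs. A device's actual data are the stream selected by its level and sign, embedded with its type. Call a device *exposed* if any of its $2L$ couplings fails. By (11), the expected number of exposed devices is at most $q$.

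Give an observer all streams, all types and all randomness of the server. Also give it the following answers.

- At the start, reveal the level of every exposed device, and its sign if the level is positive.
- When the scheduler requests example number $m_l$, with $1\le l\le L$, from a device whose level is still unknown, reveal whether its level is $l$. If so, reveal its sign.

While a device's level is unknown, all streams consistent with the answers agree on its requested examples. The observer can therefore reproduce the whole run, including $\hat\theta$.

**The information in the answers.** The streams, types and server randomness are independent of $\theta$. Given $\theta$ and the history, an unknown level has its prior law conditioned on the earlier negative answers for that device. Answers about levels thus carry no information about $\theta$. Moreover, a question about level $l$ has a positive answer with conditional probability at most $2\lambda_l$.

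At most $N_l(M)$ questions about level $l$ are asked. Including the exposed devices, the expected number of signs revealed at level $l$ is at most $\lambda_l(q+2\mathbb EN_l(M))$.

Each such sign is the output of a binary symmetric channel with input $\theta_j$ and fresh noise. It contributes at most $1-h_2((1+\rho_l)/2)\le\rho_l^2$ bits, where $h_2$ is the binary entropy. There are boundedly many answers, so the chain rule applies. Since (6) holds for every realized allocation and $k_l\ge q$,

$$I(\theta;\hat\theta)\le\frac q{16}\sum_l\pi_l\,\frac{q+2\mathbb EN_l(M)}{k_l}\le\frac{7q}{16}<\frac q2.$$

**The resulting gap.** Let $\bar e$ be the expected fraction of wrong coordinates in $\hat\theta$. Fano's inequality for each coordinate and concavity of $h_2$ give $I(\theta;\hat\theta)\ge q(1-h_2(\bar e))$. Hence $\bar e\ge1/10$.

Because $q/k_l=4^{l-L}$, the sum in (12) is at least $c4^{-L}$ in case (a) and $c_\nu2^{-L}$ in case (b). Lemma 2 gives $4^{-L}\ge\Gamma^\star/16$. The required lower bound holds on average over $\theta$, and therefore for some $Q_\theta$. ∎

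### G. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* Fix channel trajectories that satisfy Assumption 4. The rate $r$ is the perspective of a concave function, so it is jointly concave. For any realization of any policy, let $\bar B_k$ be the time average of $B_k(t)$. Jensen's inequality and (2) give

$$\mu M_k\le T\,r(\bar B_k,\bar g_k).$$

Thus $\sum_kb_k(M_k)\le\sum_k\bar B_k\le B$. Ordering the examples by completion time turns the policy into a feasible scheduler of Section II-A. The lower bounds of Theorem 1 apply.

Concavity in the gain gives $r(b,\bar g_k/4)\ge r(b,\bar g_k)/4$. Under Assumption 4, the static policy therefore delivers at least $M_k'=\lfloor M_k^\circ/8\rfloor$ examples from device $k$. For every integer $m\ge0$,

$$\min\{1,p/\lfloor m/8\rfloor\}\le16\min\{1,p/m\}.$$

Hence $\Gamma(M')\le16\,\Gamma(M^\circ)\le C\Gamma^\star$. Theorem 2 applied to $M'$ gives the upper bounds. ∎

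*Corollary 1.* Put $S=gT/(\mu p\sigma^2)$. Since $r(b,\bar g_k)\le2\bar g_k/\sigma^2$, a feasible allocation can have $M_k\ge p$ only if $k\le(2S)^{2/\alpha}$. The number $N$ of such devices is at most $\min\{K,(2S)^{2/\alpha}\}$. Taking $k=\max\{q,N+1\}$ in (4) proves the lower bound.

For the upper bound, let $c_1\le1$, and take the largest $L$ with $4^Lq\le\min\{K,(c_1S)^{2/\alpha}\}$. If there is no such $L\ge1$, the bound $\Gamma^\star\le1$ suffices.

For $k\le4^{L-l}q$, we have $4^lk^{\alpha/2}\le S$. The bandwidth $b=\mu m_l/T$ then satisfies $b\le\bar g_k/\sigma^2$. It follows that $r(b,\bar g_k)\ge b$, so $b_k(m_l)\le b$. Therefore

$$\sum_{l=1}^L\beta_l(L)\le\frac{L4^Lq\,g}{\sigma^2S}\le c_1\frac g{\sigma^2}\,L\,4^{L(1-\alpha/2)}.$$

Since $\alpha>2$, the right side is at most $B$ for a sufficiently small $c_1$ depending only on $\alpha$ and $g/(B\sigma^2)$. Then $L_0\ge L$, and Lemma 2 completes the proof. ∎
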